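# The Energy Price of Making a Task Graph Series-Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-optimal speeds for a series-parallel task graph can be computed in linear time. Any other task graph can be made series-parallel by adding precedence constraints, and we ask how much energy this costs. We assume known task weights, a global deadline, unrestricted continuous speeds and power $s^\alpha$ at speed $s$. Let $\rho_\alpha$ be the worst-case ratio between the optimal energy of the best series-parallel extension and that of the original graph. We give explicit lower and upper bounds on $\rho_\alpha$ for every $\alpha>1$. For the two usual exponents they nearly meet:
$$2.102<\rho_2<2.116,\qquad 4.685<\rho_3<4.758 .$$
The upper bound comes from a simple algorithm that preserves the mapping of tasks to cores. The lower bound comes from an entropy inequality for nested families of intervals. For tasks of fixed and known durations, the same methods show that the worst-case factor by which the critical path must grow lies between $3.457$ and $11/3$. Salamon and Galpin had conjectured that it is $4/3$.

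## 1 Introduction

Voltage and frequency scaling lets a multi-core chip trade time for energy. For an application given by a task graph and a deadline, one has to choose a speed for every task. Simon, Falk, Megow and Teich [10] examine which algorithms for this choice are fast enough for use at run-time. On general graphs they solve a convex program, with an algorithm named CVX-speed. On series-parallel graphs (SP-graphs) they use a linear-time recursion, SPG-speed, which goes back to Prasanna and Musicus [7] and Aupy et al. [1]. It is far faster in their experiments, and all their benchmarks are SP-graphs.

SPG-speed can be applied to any graph once enough arcs have been added to make it series-parallel. The same step is taken implicitly when an application is written with nested fork and join operations. The new arcs make tasks wait, and the lost time must be recovered by higher speeds.

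Earlier work studies the added arcs for tasks of fixed duration, where the loss is the growth of the critical path, called the *slowdown*. González-Escribano et al. [4] study it empirically. Salamon and Galpin [9] show that it can exceed $2$ if the arcs are chosen before the durations are known. For known durations they conjecture, following Salamon [8], that a slowdown of $4/3$ is always achievable. They verify this for up to six tasks and show that four tasks can force $4/3$. Their general upper bound is the ratio between the longest and the shortest duration.

To our knowledge, the loss in energy has not been considered. We address three questions.

- **Is the energy loss bounded independently of the graph and its weights?**
- **How large is it in the worst case?**
- **Can suitable arcs be found efficiently, without remapping tasks?**

Our main result, for known weights and unrestricted continuous speeds, is that the worst-case energy ratio satisfies
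$$\lambda_\alpha\le\rho_\alpha\le u_\alpha\qquad\text{for all }\alpha>1,$$
with $u_\alpha$ and $\lambda_\alpha$ given by (4) and (5) below. The bounds differ by less than $0.7\%$ for $\alpha=2$ and less than $1.6\%$ for $\alpha=3$. Given an optimal schedule, an efficient randomized algorithm approaches the upper bound in expectation. We also place the worst-case slowdown for known durations between $3.457$ and $11/3$, which refutes the $4/3$ conjecture. We do not determine these constants exactly.

Several of our tools have precedents. Trimming a time window to a dyadic interval loses a factor of at most $4$ and is standard in scheduling; see, e.g., [2]. We improve on it by cutting intervals unevenly, as in Kakutani's splitting procedure [5], while alternating the side of the longer part. Averaging over the scales of a subdivision goes back to de Bruijn and Erdős [3]. The last step of our lower bound is a coarse differentiation argument in the spirit of Lee and Raghavendra [6].

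## 2 Formal problem definition and notation

We are given a directed acyclic graph $G=(V,E)$ on $n$ tasks, weights $w_j>0$ and a deadline $D$. We identify a graph with the partial order it generates. As in the SpeedScaling problem of [10], the order of the tasks on each core is included in $G$. The number of cores is not restricted, so $G$ is arbitrary.

Fix $\alpha>1$ and put $\beta=\alpha-1$. All intervals are closed and have positive length. A *schedule* gives each task $j$ a *window*, that is, an interval $W_j\subseteq[0,D]$. For every arc $(j,k)$, the window $W_j$ must end no later than $W_k$ starts. Task $j$ runs at speed $w_j/|W_j|$, so the energy is
$$\sum_{j\in V}\frac{w_j^\alpha}{|W_j|^{\beta}} .$$
There are no speed limits. The minimum energy is denoted by $\mathit{OPT}(G)$.

An *SP-graph* is a single task, or the series or parallel composition of two SP-graphs. In a series composition, all tasks of the first graph precede all tasks of the second. A parallel composition adds no constraints. An *SP-extension* of $G$ is an SP-graph $H$ on the same tasks that contains all precedence relations of $G$. SPG-speed finds a schedule of energy $\mathit{OPT}(H)$ in linear time [1, 10]. We define
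$$\mathit{OPT}_{\rm SP}(G)=\min_H \mathit{OPT}(H),\qquad \rho_\alpha=\sup_{G,w}\frac{\mathit{OPT}_{\rm SP}(G)}{\mathit{OPT}(G)} .$$

For fixed durations $x_j>0$, let $L(G,x)$ be the length of a critical path. The worst-case slowdown is
$$\sigma=\sup_{G,x}\ \min_H\frac{L(H,x)}{L(G,x)} .$$
Applying this definition to the durations of an optimal schedule, and then multiplying all speeds by $\sigma$, gives
$$\rho_\alpha\le\sigma^{\beta}.\tag{1}$$

A family of intervals is *laminar* if any two members are nested or have disjoint interiors. A schedule is laminar if its windows are.

**Lemma 1.** *In a laminar schedule of $G$, the relation "$W_j$ ends no later than $W_k$ starts" is an SP-extension of $G$. Moreover, $\mathit{OPT}_{\rm SP}(G)$ is the minimum energy of a laminar schedule of $G$.*

*Proof.* The relation extends $G$. We show by induction that it is series-parallel. If there are several distinct inclusion-maximal windows, the groups of tasks inside them are composed in series. Otherwise, a task with the unique maximal window is in parallel with all other tasks. In particular, every laminar schedule has energy at least $\mathit{OPT}_{\rm SP}(G)$.

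Conversely, take an SP-extension $H$ with optimal durations. Starting from $[0,D]$, give each subgraph in its decomposition an interval at least as long as its critical path. To do so, split the interval at a series composition, and pass it to both parts at a parallel composition. The intervals of the single tasks form a laminar schedule of energy at most $\mathit{OPT}(H)$. ∎

A *cutting tree* is obtained from $[0,1]$ by repeatedly cutting an interval into two *children*. Its intervals are called *cells*, and they form a laminar family. Let $p_A$ be the fraction of a cell $A$ taken by its longer child, and let
$$\operatorname{Ent}(p)=-p\ln p-(1-p)\ln(1-p).$$
In a finite cutting tree, induction on the number of cuts gives
$$\sum_{A\text{ not a leaf}}|A|\operatorname{Ent}(p_A)=\sum_{A\text{ a leaf}}|A|\ln\frac1{|A|}.\tag{2}$$

Finally, we average over intervals $I=[a,b]\subseteq[0,1]$ with the measure
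$$d\mu=\frac{da\,db}{b-a}.$$
It is uniform in the position of $I$ and in $\ln|I|$.

## 3 Upper bounds

Both algorithms of this section start from a schedule and shrink each window to a cell of a fixed cutting tree. The result is laminar. It respects all arcs, and any assignment of tasks to cores remains valid.

### 3.1 Alternating trees

We use infinite cutting trees in which every cell has a *long* and a *short* child, and the fractions $p_A$ take at most two values. The tree is *alternating*: the long child is on the left for cells of even depth, and on the right for cells of odd depth.

Consider a cell $A$ with cut point $\xi$. Let $C_0$ be its long child and $C_1$ its short child. For $k\ge0$, let $C_{k+2}$ be the child of $C_k$ that touches $\xi$. The cells $C_k$ lie on alternating sides of $\xi$. For $k\geq2$, the cell $C_k$ is a long child exactly when $k\equiv1,2\pmod 4$. Put $\ell_k=|C_k|/|A|$.

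An interval $I\subseteq[0,1]$ is shrunk as follows. Let $A$ be the smallest cell containing $I$. Its cut point lies in the interior of $I$. Choose the least $k\ge0$ with $C_{k+2}\subseteq I$, and set $I^*=C_{k+2}$. We say that $I$ has *type* $(A,k)$.

**Lemma 2.** *Every interval $I$ of type $(A,k)$ satisfies*
$$\frac{|I|}{|I^*|}\le r_k:=\frac{\ell_k+\ell_{k+1}}{\ell_{k+2}} .$$
*The $\mu$-integral of $(|I|/|I^*|)^\beta$ over the intervals of this type is at most $|A|\gamma_k$, where*
$$\gamma_k=\frac{(\ell_k+\ell_{k+1})^\alpha-\ell_k^\alpha-(\ell_{k+1}+\ell_{k+2})^\alpha+\ell_{k+2}^\alpha}{\alpha\beta\,\ell_{k+2}^{\beta}} .\tag{3}$$

*Proof.* We have $I\subseteq C_0\cup C_1$, and $I$ contains no $C_i$ with $2\le i\le k+1$. Hence $I\subseteq C_k\cup C_{k+1}$, which proves the first claim. In units of $|A|$, one endpoint of $I$ is at distance $x\in[\ell_{k+2},\ell_k]$ from $\xi$, and the other is at distance $y\le\ell_{k+1}$. The integral is therefore at most
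$$|A|\int_{\ell_{k+2}}^{\ell_k}\int_0^{\ell_{k+1}}\frac{(x+y)^{\beta-1}}{\ell_{k+2}^\beta}\,dy\,dx=|A|\gamma_k .\qquad∎$$

### 3.2 SP-energy

This algorithm uses the alternating tree in which every cell is cut in the proportions $p=0.54$ and $q=0.46$. For every cell,
$$(\ell_0,\ell_1,\ell_2,\ell_3)=(p,q,p^2,q^2),\qquad \ell_{k+4}=pq\,\ell_k .$$
With these lengths in (3), define
$$u_\alpha=\frac{\sum_{k\ge0}\gamma_k}{\operatorname{Ent}(p)}=\frac{\gamma_0+\gamma_1+\gamma_2+\gamma_3}{(1-pq)\operatorname{Ent}(p)} .\tag{4}$$

The input is a schedule, whose shortest window has length $x_{\min}$, and a number $\varepsilon\in(0,1)$. Put
$$\Lambda=\frac1\varepsilon\ln\frac{D}{q\varepsilon x_{\min}} .$$
SP-energy draws $\ln s$ uniformly from $[\ln\varepsilon-\Lambda,\ln\varepsilon]$ and, independently, $\tau$ uniformly from $[0,1-\varepsilon]$. It maps the schedule into $[0,1]$ by $t\mapsto\tau+st/D$, replaces each window $I$ by $I^*$, and maps the result back.

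**Theorem 1.** *Given a schedule of energy $\mathcal E$, SP-energy returns a laminar schedule of expected energy at most $\frac{1+\varepsilon}{1-\varepsilon}u_\alpha\mathcal E$. Each speed is multiplied by a factor between $1$ and $3.76$. The algorithm uses $O(n\Lambda)$ arithmetic operations on reals. Consequently, $\rho_\alpha\le u_\alpha$.*

*Proof.* The ratios $r_k$ have period four, and the largest is $(p^2+q^2)/(p^2q)<3.76$. This gives the claim on speeds.

Fix a task and let $I$ be the image of its window. The map from $(\tau,\ln s)$ to the left endpoint of $I$ and $\ln|I|$ has Jacobian $1$. So $I$ has density at most $1/((1-\varepsilon)\Lambda)$ with respect to $\mu$. Moreover,
$$|I|\ge\eta:=\varepsilon e^{-\Lambda}x_{\min}/D .$$
By Lemma 2, the energy of the task is multiplied in expectation by at most
$$\frac{u_\alpha}{(1-\varepsilon)\Lambda}\sum_{A:\,|A|\ge\eta}|A|\operatorname{Ent}(p).$$
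The cells in this sum are the non-leaves of a finite cutting tree whose leaves have length at least $q\eta$. By (2), the sum is at most $\ln(1/(q\eta))=(1+\varepsilon)\Lambda$. This proves the energy bound. Each cell $I^*$ has depth $O(\Lambda)$ and is found by descending the tree.

Finally, start from an optimal schedule, apply Lemma 1 and let $\varepsilon\to0$. ∎

The extension can be computed offline and reused. Suppose that $\mathit{OPT}(H)\le u\cdot\mathit{OPT}(G)$ for the weights $w_j$, and that the actual weights lie in $[w_j/\theta,w_j]$. Optimal energy is monotone and homogeneous of degree $\alpha$ in the weights. Running SPG-speed on $H$ with the actual weights is therefore a $u\theta^\alpha$-approximation.

### 3.3 SP-time

For the slowdown, only the largest ratio $r_k$ matters, and it pays to use two kinds of cuts. Call the root *ordinary*. Call the short child of an ordinary cell *special*, and all other cells ordinary. We use the alternating tree with proportions
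$$(p,q)=(0.5225,\,0.4775)\ \text{ in ordinary cells},\qquad (p',q')=(0.571,\,0.429)\ \text{ in special cells}.$$

Given durations $x$, SP-time starts every task as early as possible and rescales this schedule to $[0,1]$. It replaces each window $I$ by $I^*$ and returns the extension given by Lemma 1.

**Theorem 2.** *For known durations $x$, SP-time computes in polynomial time an SP-extension $H$ with $L(H,x)\le\frac{11}3L(G,x)$. Hence $\sigma\le 11/3$ and $\rho_\alpha\le(11/3)^{\alpha-1}$.*

*Proof.* If $A$ is ordinary, then
$$(\ell_0,\dots,\ell_7)=(p,\ q,\ p^2,\ qq',\ p^2q,\ pqq',\ p^2qp',\ pq^2q'),$$
and $\ell_{k+4}=qp'\ell_k$ for $k\ge4$. If $A$ is special, then
$$(\ell_0,\dots,\ell_4)=(p',\ q',\ pp',\ qq',\ pqp'),$$
and $\ell_{k+4}=qp'\ell_k$ for $k\ge1$. Thus every ratio $r_k$ appears in the following table, rounded upwards.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
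| ordinary | 3.663 | 3.664 | 3.666 | 3.132 | 3.190 | 3.551 | 3.533 | 2.970 |
| special | 3.352 | 3.551 | 3.533 | 2.970 | 3.190 | | | |

All entries are below $11/3$. Along a path of $H$, the shrunken windows have disjoint interiors, so their lengths sum to at most $1$. Lemma 2 now gives the bound on $L(H,x)$, and (1) gives the bound on $\rho_\alpha$. The cell of task $j$ has depth $O(1+\log(L(G,x)/x_j))$, so the running time is polynomial. ∎

## 4 Lower bounds

Let $\zeta=3.45721\ldots$ be the unique solution in $(1,\infty)$ of
$$\zeta\ln\zeta-(\zeta-1)\ln(\zeta-1)=\ln 8,$$
and define
$$\lambda_\alpha=\frac{\zeta^\alpha-(\zeta-1)^\alpha-2^\alpha+1}{\alpha(\alpha-1)\ln2}.\tag{5}$$

**Theorem 3.** *For every $\alpha>1$ we have $\rho_\alpha\ge\lambda_\alpha$. Moreover, $\sigma\ge\zeta$.*

The instances have tasks whose windows occupy all positions and scales, roughly according to $\mu$. We first consider laminar schedules obtained by shrinking these windows. The intervals for which a given cell is the best choice form a rectangle in the plane of endpoints. Section 4.1 bounds the benefit of the rectangles of two siblings by the entropy of the cut between them. Section 4.2 sums this bound using (2). A general laminar schedule can also move tasks out of their windows, and Section 4.3 removes the advantage of doing so.

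### 4.1 An inequality for one cut

Put $v=\zeta-1\in(2.45,2.46)$ and
$$\kappa=\frac{\zeta^\beta-v^\beta}{\beta\ln(\zeta/v)},\qquad h(y)=\kappa-y^\beta .$$
We regard $h(y)$ as the benefit of shrinking a window by a factor of only $y$. Define
$$F(X,Y)=\int_0^X\!\!\int_0^Y\frac{h(1+x+y)}{1+x+y}\,dy\,dx,\qquad N(t)=\sup_{X\ge0,\ 0\le Y\le t}F(X,Y).$$
Note that $N(t)\ge0$.

**Lemma 3.** *If $p,q>0$ and $p+q=1$, then*
$$p\,N(q/p)+q\,N(p/q)\le(\kappa-\lambda_\alpha)\operatorname{Ent}(p).$$
*In particular, $\kappa\ge\lambda_\alpha$.*

*Proof.* The number $\kappa$ is the mean of $y^\beta$ when $\ln y$ is uniform on $[\ln v,\ln\zeta]$. By Jensen's inequality, the zero $y_0$ of $h$ satisfies
$$2.9<\sqrt{v\zeta}\le y_0<\zeta .$$
Let $g(y)=\int_v^y h(s)\,ds/s$. Then $g(v)=g(\zeta)=0$. The function $g$ is nonnegative on $[v,\zeta]$ and nonpositive elsewhere. It is concave on $[v,\zeta]$, because there
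$$y^2g''(y)=(1-\beta)y^\beta-\kappa\le(y/e)^\beta-v^\beta<0 .$$

*Step 1: splitting $N$ into two parts.* Let $S=\int_v^\zeta g$, and put
$$N_1(t)=-\int_1^{\min(1+t,\,v)}g,\qquad N_2(t)=\begin{cases}S\,(1-(1-t)^2),&t\le1,\\ S,&t\ge1.\end{cases}$$
We claim that $N\le N_1+N_2$. The integrand of $F$ is negative for $y>v$, so we may assume $Y\le\min(t,v)$. We have
$$F(X,Y)=\int_{1+X}^{1+X+Y}g-\int_1^{1+Y}g .\tag{6}$$
Since $1+Y\le\zeta$, we get $-\int_1^{1+Y}g\le N_1(t)$. The first integral in (6) is at most $S$, which settles the case $t\ge1$.

For $t<1$, the first integral is at most the integral of $g$ over some $[v+a,\zeta-b]$ with $a,b\ge0$ and $a+b=d:=1-t$. Put $m=v+a/d=\zeta-b/d$. Concavity gives $g(v+d(y-v))\ge d\,g(y)$ on $[v,m]$. Hence $\int_v^{v+a}g\ge d^2\int_v^m g$. Symmetrically, $\int_{\zeta-b}^\zeta g\ge d^2\int_m^\zeta g$. The first integral is thus at most $(1-d^2)S$, and the claim follows.

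By (6), $F(\zeta-2,1)=N_1(1)+N_2(1)$. Direct integration gives
$$F(\zeta-2,1)=\kappa\,(\zeta\ln\zeta-v\ln v-2\ln2)-\frac{\zeta^\alpha-v^\alpha-2^\alpha+1}{\alpha\beta}=(\kappa-\lambda_\alpha)\ln2 .$$
It therefore suffices to prove, for $i=1,2$, that
$$p\,N_i(q/p)+q\,N_i(p/q)\le N_i(1)\operatorname{Ent}(p)/\ln2 .\tag{7}$$
By symmetry, assume $q\le p$, and put $t=q/p$.

*Step 2: the part $N_2$.* The left side of (7) equals $S(1-(p-q)^2/p)$, which is at most $4pqS$. The standard bound $\operatorname{Ent}(p)\ge4pq\ln2$ gives (7).

*Step 3: the part $N_1$.* Let $\Delta(q)$ be the right side of (7) minus the left side. Since $g(v)=0$, the function $\Delta$ is continuously differentiable on $(0,1)$. It is symmetric about $1/2$, and
$$\Delta(0+)=\Delta(1/2)=\Delta'(1/2)=0 .$$
Let $t_1=1/(v-1)<0.7$. For $q\le1/2$ and $t\ne t_1$, differentiation gives
$$pq\,\Delta''(q)=t\,h(1+t)+\mathbf 1_{t>t_1}\frac{h(1+1/t)}{t}-\frac{N_1(1)}{\ln2}.\tag{8}$$

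On $(0,t_1)$, the right side of (8) increases with $t$. Indeed, with $y=1+t\le1.7$, its derivative is
$$y^\beta\Big[\Big(\frac{y_0}{y}\Big)^\beta-1-\beta\Big(1-\frac1y\Big)\Big]\ge\beta y^\beta\Big[\ln\frac{2.9}{1.7}-\frac{0.7}{1.7}\Big]>0 .$$

On $(t_1,1]$, the right side of (8) is positive. To see this, note that $s\mapsto h(2e^s)$ is concave. It is positive at $s=1/3$, since $2e^{1/3}<2.9$. Hence
$$h(v)\ge h(2)\big(1-3\ln(v/2)\big)\ge0.36\,h(2),\qquad h(y)\le h(2)\big(1+3\ln(2/y)\big)\quad(1\le y\le2).$$
The first two terms of (8) thus sum to at least $(t+0.36/t)\,h(2)\ge1.2\,h(2)$. On the other hand,
$$\begin{aligned}N_1(1)&=\int_1^2\Big(1-\frac1y\Big)h(y)\,dy+\int_2^v\frac{h(y)}y\,dy\\&\le h(2)\Big[4(1-\ln2)-\tfrac32(\ln2)^2+\ln\tfrac v2\Big]<0.72\,h(2),\end{aligned}$$
and $0.72/\ln2<1.2$.

So there is a $q^*\in[0,1/2)$ such that $\Delta$ is concave on $(0,q^*)$ and convex on $(q^*,1/2)$. It is nonnegative on the convex part because $\Delta(1/2)=\Delta'(1/2)=0$. It is nonnegative on the concave part because it is so at both ends. This proves (7). ∎

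### 4.2 Schedules that only shrink windows

**Lemma 4.** *For every $\lambda\in(0,\lambda_\alpha)$ there are an integer $M$, a finite set $\mathcal J$ of intervals in $[0,1]$ whose endpoints are multiples of $1/M$, and numbers $e_J>0$ with $\sum_{J\in\mathcal J}e_J=1$, such that the following holds. Every laminar family of intervals $W_J\subseteq J$, $J\in\mathcal J$, satisfies*
$$\sum_{J\in\mathcal J}e_J\Big(\frac{|J|}{|W_J|}\Big)^\beta\ge\lambda .$$

*Proof.* Let $K\ge5$ be an integer, and let $\Omega$ be the set of intervals in $[0,1]$ longer than $2^{-K}$. Then $\mu(\Omega)=K\ln2-1+2^{-K}$.

For $I\in\Omega$ with $2^{-k-1}<|I|\le2^{-k}$, let $\pi(I)$ be the longest subinterval of $I$ whose endpoints are multiples of $2^{-k}/K$. Then $|\pi(I)|\ge(1-4/K)|I|$. Put
$$e_J=\mu(\pi^{-1}(J))/\mu(\Omega),\qquad \mathcal J=\{J:e_J>0\},\qquad M=2^KK .$$
Each $k<K$ contributes at most $2^kK^2$ intervals, so $|\mathcal J|<2^KK^2$.

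Now take a laminar family $(W_J)$ and extend it to a finite cutting tree without adding endpoints other than $0$ and $1$. To do so, add $[0,1]$, add the gaps left in each member by its maximal proper submembers, and repeatedly join two adjacent parts of a member until only two remain. The tree has at most $2|\mathcal J|+1\le2^{K+1}K^2$ leaves.

Order the cells by nonincreasing length, breaking ties arbitrarily. If an interval $I$ contains a cell, let $C(I)$ be the first such cell. For almost every $I\in\Omega$, we have $J=\pi(I)\in\mathcal J$. In that case $C(I)$ exists and is at least as long as $W_J$, so
$$\frac{|J|}{|W_J|}\ge\Big(1-\frac4K\Big)\frac{|I|}{|C(I)|}.\tag{9}$$

Fix a cell $C=[a,b]$ other than the root, and let its sibling have length $t_C|C|$. By symmetry, suppose that $C$ is a left child. Write an interval containing $C$ as
$$I=[\,a-x|C|,\ b+y|C|\,],\qquad x,y\ge0 .$$
We have $C(I)=C$ exactly when $I$ contains no earlier cell. An earlier cell lies to the left of $C$, lies to its right, or is an ancestor of $C$.

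- Not containing a given cell on the left is an upper bound on $x$ alone.
- Not containing a given cell on the right is an upper bound on $y$ alone.
- Containing no ancestor is equivalent to $y<t_C$.

The condition $I\subseteq[0,1]$ also bounds $x$ and $y$ separately. Up to its boundary, the set of intervals with $C(I)=C$ is therefore a rectangle $[0,X]\times[0,Y]$ with $Y\le t_C$. The $\mu$-integral of $h(|I|/|C|)$ over it is $|C|F(X,Y)\le|C|N(t_C)$.

The bound $|C|N(t_C)$ remains valid when the rectangle is restricted to $\Omega$. Indeed, $h$ is decreasing, so the integrand is either nonnegative on all discarded intervals or negative on all retained ones.

We sum over all cells, noting that the root contributes a null set. Applying Lemma 3 to each pair of siblings, and then (2), gives
$$\int_\Omega h\Big(\frac{|I|}{|C(I)|}\Big)d\mu\le(\kappa-\lambda_\alpha)\sum_{A\text{ not a leaf}}|A|\operatorname{Ent}(p_A)\le(\kappa-\lambda_\alpha)\ln(2^{K+1}K^2).$$
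The last step uses that the right side of (2) is at most the logarithm of the number of leaves. With (9), we obtain
$$\sum_Je_J\Big(\frac{|J|}{|W_J|}\Big)^\beta\ge\Big(1-\frac4K\Big)^\beta\Big(\kappa-(\kappa-\lambda_\alpha)\frac{\ln(2^{K+1}K^2)}{K\ln2-1}\Big).$$
The right side tends to $\lambda_\alpha$ as $K\to\infty$. ∎

### 4.3 Arbitrary laminar schedules

An arbitrary schedule may distort the time axis before it shrinks the windows. We place copies of $\mathcal J$ at many scales, so that the distortion is almost linear on a typical copy.

*Proof of Theorem 3.* Fix $\lambda\in(0,\lambda_\alpha)$, take $M$, $\mathcal J$ and $(e_J)$ from Lemma 4, and let $B$ be a positive integer. Let $\mathcal Z_i$ be the partition of $[0,1]$ into $M^i$ equal intervals.

*The instance.* Let $D=1$. There is one task for each $i\in\{0,\dots,B-1\}$, each $Z\in\mathcal Z_i$ and each $J\in\mathcal J$. Its *reference window* $J_Z$ is the image of $J$ under the increasing affine map from $[0,1]$ onto $Z$. Its weight $w$ is defined by
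$$\frac{w^\alpha}{|J_Z|^\beta}=\frac{e_J|Z|}{B}.$$
One task precedes another if its reference window ends no later than the other's starts. The reference windows form a schedule of energy $1$, so $\mathit{OPT}(G)\le1$.

*The distortion of time.* Consider any laminar schedule $(W_j)$. Let $\varphi(t)$ be the latest completion time in this schedule among the tasks whose reference windows end by time $t$, or $0$ if there is no such task. The function $\varphi:[0,1]\to[0,1]$ is nondecreasing. By the precedence constraints, a task $j$ with reference window $[a,b]$ satisfies
$$W_j\subseteq[\varphi(a),\varphi(b)].\tag{10}$$
For an interval $Z=[a,b]$, let $f(Z)=(\varphi(b)-\varphi(a))/|Z|$. For $Z\in\mathcal Z_i$, let $Z_1,\dots,Z_M$ be its parts in $\mathcal Z_{i+1}$, and put $\hat f(Z)=\max_kf(Z_k)$.

*The energy of one copy.* Fix $Z\in\mathcal Z_i$ with $i<B$. Let $\varphi_Z$ be the piecewise linear function on $Z$ that interpolates $\varphi$ at the endpoints of $Z_1,\dots,Z_M$. It is nondecreasing and $\hat f(Z)$-Lipschitz, and it agrees with $\varphi$ at the endpoints of every $J_Z$.

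For the task $j=(Z,J)$, let $W_j'$ be the closure of the preimage under $\varphi_Z$ of the interior of $W_j$. By (10), it is an interval contained in $J_Z$, and $|W_j|\le\hat f(Z)|W_j'|$. In particular, $\hat f(Z)>0$. Preimages preserve inclusion and disjointness, so the intervals $W_j'$ of this copy are laminar. By Lemma 4, the tasks of the copy have total energy at least
$$\frac{|Z|}B\,\lambda\,\hat f(Z)^{-\beta}.$$
Choose $i$ uniformly from $\{0,\dots,B-1\}$, and then $Z$ uniformly from $\mathcal Z_i$. By Jensen's inequality, the energy of the schedule is at least
$$\lambda\,\mathbb E\big[\hat f(Z)^{-\beta}\big]\ge\lambda\,\Big(\mathbb E\sqrt{\hat f(Z)}\Big)^{-2\beta}.\tag{11}$$

*Averaging over the scales.* Put
$$d(Z)=\sqrt{f(Z)}-\frac1M\sum_{k=1}^M\sqrt{f(Z_k)} .$$
Since $f(Z)$ is the mean of the $f(Z_k)$, we have $d(Z)\ge0$ and
$$\Big(\sqrt{\hat f(Z)}-\sqrt{f(Z)}\Big)^2\le\sum_{k=1}^M\Big(\sqrt{f(Z_k)}-\sqrt{f(Z)}\Big)^2=2M\sqrt{f(Z)}\;d(Z).$$
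Let $m_i$ be the mean of $\sqrt f$ over $\mathcal Z_i$. The mean of $f$ over $\mathcal Z_i$ is at most $1$, so $0\le m_i\le1$. The mean of $d$ over $\mathcal Z_i$ is $m_i-m_{i+1}$. Hence $\mathbb E\sqrt{f(Z)}\le1$ and $\mathbb E\,d(Z)\le1/B$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sqrt{\hat f(Z)}\le1+\sqrt{2M/B}.$$
By (11) and Lemma 1,
$$\rho_\alpha\ge\lambda\big(1+\sqrt{2M/B}\big)^{-2\beta}.$$
Letting $B\to\infty$ and then $\lambda\to\lambda_\alpha$ proves $\rho_\alpha\ge\lambda_\alpha$.

Finally, (1) gives $\sigma\ge\lambda_\alpha^{1/(\alpha-1)}$ for every $\alpha>1$. By (5), the right side tends to $\zeta$ as $\alpha\to\infty$. ∎

## 5 Numerical values

For the two usual exponents, (5) simplifies to
$$\lambda_2=\frac{\zeta-2}{\ln2},\qquad\lambda_3=\frac{(\zeta-2)(\zeta+1)}{2\ln2}.$$
The denominator of the last expression in (4) is $0.51856\ldots$. The remaining quantities are listed below, rounded to the digits shown.

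| $\alpha$ | $\gamma_0$ | $\gamma_1$ | $\gamma_2$ | $\gamma_3$ | lower bound $\lambda_\alpha$ | upper bound $u_\alpha$ |
|---|---|---|---|---|---|---|
| 2 | 0.39185 | 0.34231 | 0.24840 | 0.11426 | 2.1023 | 2.1151 |
| 3 | 0.86783 | 0.77910 | 0.59013 | 0.23000 | 4.6852 | 4.7575 |

With $p=q=1/2$, formula (4) describes randomly placed dyadic intervals and gives $2.164$ and $5.049$. In both cases, the uneven alternating cuts remove about four fifths of the gap between this value and the lower bound.

## 6 Conclusions

With known weights and unrestricted continuous speeds, every task graph can be made series-parallel at a constant factor in energy. In the worst case, this factor is about $2.1$ for quadratic power and about $4.7$ for cubic power. For fixed and known durations, the corresponding factor for the critical path lies between $3.457$ and $11/3$.

The exact constants remain open. Our lower-bound instances are very large and use many cores, so the price on a chip with few cores may be much smaller. It would also be useful to find a good extension directly from the weights, without first computing a good schedule of the original graph.
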